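\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{rem}[theo]{Remark}
\newtheorem{exam}[theo]{Example}
\newtheorem*{assum}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\bX}{\overline{X}}
\newcommand{\1}{\mathbf{1}}

\title{Selection by vanishing noise on arbitrary time-intervals for scalar flows of forward-backward stochastic differential equations with complementarity}
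\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a long time-interval, a flow of forward-backward stochastic differential equations may have several equilibrium solutions. We show that vanishing noise selects one of them, and that the selection is stable. We consider flows with a scalar state, bounded drift, additive and possibly zero volatility, and generators that do not depend on the backward unknowns, under smoothness and strict complementarity conditions. The coefficients are random and may depend on the current time, the current state and the conditional expectations of future states. After adding an independent Brownian noise of size $\varepsilon$, the flow is uniquely solvable on every time-interval. We prove that these solutions converge to an equilibrium solution adapted to the original filtration, at the sharp rate $\varepsilon$ in $L^1_{\mathrm{loc}}$ with respect to the initial state. In the same norm, the limit is Lipschitz continuous in the coefficients. We also approximate it by discretized flows and, for deterministic data, identify the law of motion of its discontinuities. No potential or conservation law is needed.
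\end{abstract}

\section{Introduction}

In this paper, we study the following flow of forward-backward stochastic differential equations (SDEs) on a time-interval of arbitrary length:
\begin{equation}\label{flow}
\begin{cases}
dX_s=B(s,X_s,Y^s_s)\,ds+\Sigma_s\,dW_s,\ s\in[0,T],\\
dY^t_s=-F(t,s,X_t,\E_t[X_s],X_s)\,ds+Z^t_s\,dW_s,\ s\in[t,T],\\
X_0=x,\ Y^t_T=G(t,X_t,\E_t[X_T],X_T),\ t\in[0,T].
\end{cases}
\end{equation}
The state $X$ is scalar, each $Y^t$ takes values in $\R^m$, all coefficients are random, and $\Sigma$ may vanish. Hamaguchi~\cite{Ham1} formulated a general class of such flows, proved their well-posedness for small $T$, and left arbitrary time-intervals as his first future problem. For large $T$, uniqueness fails even for smooth coefficients and bounded drift (Example~\ref{ex multiple}). A global theory must therefore say which solution is the relevant one. We answer this question for flows with complementarity.

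Flows arise as the first-order conditions for open-loop equilibria of time-inconsistent control problems; see Hu, Jin and Zhou~\cite{HJZ} and Hamaguchi~\cite{Ham1,Ham2}. For instance, let $dX_s=u_s\,ds+\Sigma_s\,dW_s$ with $u_s\in[-1,1]$, and let the player at time $t$ have the reward
\begin{equation*}
\E_t\left[\int_t^T\Bigl(f(t,s,X_t,X_s)-\frac12u_s^2\Bigr)ds+g(t,X_t,X_T)\right]+h(t,X_t,\E_t[X_T]).
\end{equation*}
The associated flow is (\ref{flow}) with $F=\partial_xf$, $G=\partial_xg+\partial_{\bar x}h$ and $B(\eta)=(\eta\wedge1)\vee(-1)$. Our complementarity condition then reads
\begin{equation*}
\partial_x^2f\geq0,\qquad\inf\partial_x^2g+\inf\partial_{\bar x}^2h>0.
\end{equation*}
It says that a player who expects the later players to invest more also wants to invest more. It covers rewards with increasing returns, non-exponential discounting, reference points and variance penalties. Under complementarity, expectations can be self-fulfilling, and this is what creates several equilibria.

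Most global results exclude such multiplicity by non-degeneracy or by a stabilizing condition on the coefficients. For classical forward-backward SDEs we refer to \cite{MPY,Del,MWZZ}. Li, Wang and Yong~\cite{LWY} found a monotonicity condition for deterministic forward-backward Volterra equations. For closed-loop equilibria with costs depending on the initial time, L\"u, Ma and Wang proved global well-posedness under uniform ellipticity~\cite{LMW1}, and constructed set-valued solutions in the degenerate case~\cite{LMW2}. Under complementarity, mere existence can be obtained by monotone iteration, as Antonelli and Hamad\`ene~\cite{AH} did for classical forward-backward SDEs. That method produces extremal solutions and gives no reason to prefer one of them.

The works closest to ours concern selection by vanishing noise. Delarue and Foguen Tchuendom~\cite{DFT} proved selection for a scalar forward-backward system whose decoupling field solves a viscous conservation law, and Cecchin and Delarue~\cite{CD} did so for potential mean field games with finitely many states. A flow has in general neither structure. Suppose that its coefficients are deterministic, $\Sigma=0$, and $F,G$ do not depend on $(X_t,\E_t[X_s])$. With a noise of size $\varepsilon$, the decoupling equation proposed in \cite[Section 4]{Ham1} becomes
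\begin{equation}\label{pde}
\theta_s(t,s,x)+B(s,x,\theta(s,s,x))\,\theta_x(t,s,x)+\frac{\varepsilon^2}{2}\theta_{xx}(t,s,x)+F(t,s,x)=0.
\end{equation}
This is a non-conservative system with infinitely many components, all having the same characteristic speed. The vanishing viscosity theory of Bianchini and Bressan~\cite{BB} requires strict hyperbolicity and small total variation. Lions and Seeger~\cite{LS} constructed minimal and maximal solutions of non-conservative transport systems with a monotone structure, and studied selection in an example. With random coefficients there is no finite-dimensional PDE at all. Selection by small shocks in games with complementarity is also a well-known theme in economics \cite{FP,BFP,MS}.

Our first contribution is a selection theorem for (\ref{flow}), under the boundedness, smoothness and complementarity conditions (A1)--(A4) below. Add to the forward equation $\varepsilon$ times an independent Brownian motion. The new flow has a unique solution $X^{\varepsilon,x}$. We construct solutions $\bX^x$ of (\ref{flow}), adapted to $W$ alone, such that
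\begin{equation*}
\int_{-R}^R\E\Bigl[\sup_{s\in[0,T]}|X^{\varepsilon,x}_s-\bX^x_s|\Bigr]dx\leq CR\,\varepsilon,\qquad R\geq1,\ \varepsilon\in(0,1].
\end{equation*}
The same limit is obtained for random exogenous noise intensities. In the above norm, $\bX$ is Lipschitz continuous in $(B,\Sigma,F,G)$ (Theorem~\ref{main}). For all but countably many $x$, it is the only solution that survives every small perturbation of the coefficients within our class (Corollary~\ref{robust}). To our knowledge, these results are new even for classical forward-backward SDEs with $m\geq2$. Our second contribution describes $\bX$. It is the limit of discretized flows on every time-interval (Theorem~\ref{discrete}). For deterministic data, its discontinuities move at the average drift of a player whose belief in the upper equilibrium is uniform on $[0,1]$ (Theorem~\ref{rule}).

As in \cite{BB}, we interpolate between two sets of coefficients and estimate the linearized equation uniformly in the noise. The estimate itself is probabilistic. The derivative of $X$ in the initial state is not uniformly bounded, but its integral over $x$ is. We compare the derivative in the coefficients with it. Their ratio is controlled by the mean of the perturbation under a measure pasted together from the weights that successive players put on the future. The number of pastings is not bounded as $\varepsilon\downarrow0$. However, all the weights are linear functionals of one bounded Hilbert-space-valued random variable, after a localization. This gives a BMO bound that does not depend on the number of pastings.

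Section~\ref{sec selection} contains the selection theorem. Section~\ref{sec approx} treats discretization, the motion of discontinuities and examples. Section~\ref{sec remarks} discusses what remains open.

\section{A flow of forward-backward SDEs with vanishing noise}\label{sec selection}

\subsection{Notations}

Let $W$ be a $d$-dimensional Brownian motion, and let $\tW=(\tW^1,\tW^2,\dots)$ be a sequence of scalar Brownian motions, independent of each other and of $W$. We write $\mathbb F=(\mathcal F_t)$ and $\mathbb G=(\cG_t)$ for the augmented filtrations of $W$ and of $(W,\tW)$. We put $\E_t[\cdot]:=\E[\cdot|\cG_t]$. On $\mathcal F_T$-measurable variables this agrees with conditioning on $\mathcal F_t$. For a measurable process $\psi$, the process $\E_t[\psi_t]$ is understood as the optional projection, so it can be evaluated at stopping times.

The norm of $L^q(\Omega)$ is $\|\cdot\|_q$. For a family $X=(X^x)_{x\in\R}$ of continuous processes and $R\geq1$, set
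\begin{equation*}
[X]_R:=\int_{-R}^R\E\Bigl[\sup_{s\in[0,T]}|X^x_s|\Bigr]dx.
\end{equation*}
Convergence in $\mathcal S^1$ means convergence in the norm $\E[\sup_s|\cdot|]$.

To treat $F$ and $G$ together, let $\kappa:=\mathrm{Leb}+\delta_T$ on $[0,T]$, and put
\begin{equation*}
\Phi(t,r,\xi,\bar x,x):=F(t,r,\xi,\bar x,x)\ \text{for}\ r<T,\qquad\Phi(t,T,\xi,\bar x,x):=G(t,\xi,\bar x,x).
\end{equation*}
For a continuous adapted process $X$ with integrable supremum and $t<T$, define
\begin{equation*}
\cB_t[X]:=B\Bigl(t,X_t,\E_t\Bigl[\int_{(t,T]}\Phi(t,r,X_t,\E_t[X_r],X_r)\,\kappa(dr)\Bigr]\Bigr).
\end{equation*}

\subsection{Solvability of the perturbed flow}

Fix an arbitrary $T>0$ and constants $L,c>0$. The bounds below hold for all values of the arguments, including $\omega$.

\begin{assum}\leavevmode
\begin{description}
\item[(A1)] The maps $B\colon[0,T]\times\R\times\R^m\times\Omega\to\R$ and $\Sigma\colon[0,T]\times\Omega\to\R^{1\times d}$ are $\mathbb F$-progressively measurable. The maps $F\colon[0,T]^2\times\R^3\times\Omega\to\R^m$ and $G\colon[0,T]\times\R^3\times\Omega\to\R^m$ are jointly measurable, with $\mathcal F_T$ on $\Omega$, and each $F(t,\cdot)$ is $\mathbb F$-progressively measurable. The quantities $|B|$, $|\Sigma|$ and $|\Phi(t,r,0,0,0)|$ are at most $L$.
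\item[(A2)] $B$ is $L$-Lipschitz in $(x,\eta)$. The map $\Phi$ is $C^1$ in $(\xi,\bar x,x)$, with derivatives bounded by $L$.
\item[(A3)] $\partial_x\Phi$ is $C^2$ in $(t,\xi,\bar x)$, with first and second derivatives bounded by $L$.
\item[(A4)] $B$ is nondecreasing in each component of $\eta$, and for $l=1,\dots,m$,
\begin{equation*}
\inf\partial_xF^l+\inf\partial_{\bar x}F^l\geq0,\qquad\inf\partial_xG^l+\inf\partial_{\bar x}G^l\geq c.
\end{equation*}
\end{description}
\end{assum}

No sign is imposed on the dependence of $B$ on $x$, or of $F$ and $G$ on $(t,\xi)$. From now on, $C$ denotes a constant that depends only on $L,c,T,m$ and may change between occurrences. By (A2),
\begin{equation}\label{lip}
|\cB_t[X]-\cB_t[X']|\leq C_0\,\E_t\Bigl[\sup_{r\in[t,T]}|X_r-X'_r|\Bigr],\qquad C_0=C_0(L,T,m).
\end{equation}

\begin{defi}
A \emph{noise} is an $\mathbb F$-progressively measurable process $\sigma=(\sigma^1,\dots,\sigma^k,0,\dots)$, for some $k$, such that $0<\inf_{s,\omega}|\sigma_s|\leq\|\sigma\|_\infty\leq1$. For a noise $\sigma$, or for $\sigma=0$, put
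\begin{equation*}
O_s:=\int_0^s\Sigma_r\,dW_r+\int_0^s\sigma_r\,d\tW_r.
\end{equation*}
A \emph{solution} of FFBSDE$(\sigma)$ from $x$ is a continuous $\mathbb G$-adapted process with integrable supremum such that
\begin{equation}\label{reduced}
X_s=x+\int_0^s\cB_r[X]\,dr+O_s,\qquad s\in[0,T].
\end{equation}
An $\mathbb F$-adapted solution of FFBSDE$(0)$ is called an \emph{equilibrium solution} of (\ref{flow}).
\end{defi}

\begin{rem}
Since $B$ and $\Sigma$ are bounded, a solution has moments of all orders. Given $X$, the martingale representation theorem determines $(Y^t,Z^t)$ for each $t$, and $\cB_t[X]=B(t,X_t,Y^t_t)$ a.s. Our equilibrium solutions are therefore the forward components of those in \cite[Definition 2.1]{Ham1}. We write $\varepsilon\mathbf e_j$ for the noise that adds $\varepsilon\tW^j$.
\end{rem}

We first solve the perturbed flow, with constants that depend on the noise.

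\begin{prop}\label{noisy}
Let (A1)--(A2) hold and let $\sigma$ be a noise with $|\sigma|\geq\varepsilon_0$. For every $x$, FFBSDE$(\sigma)$ has a unique solution $X^{\sigma,x}$. It satisfies
\begin{equation}\label{feedback}
dX_s=v(s,X_s)\,ds+dO_s,
\end{equation}
where the field $v$ is $\mathbb F$-progressively measurable, bounded by $L$, $C_*$-Lipschitz in the state and independent of $x$. Here $C_*$ depends only on $L,T,m,\varepsilon_0$. If $(B',\Sigma',\Phi',\sigma')$ satisfies the same hypotheses and
\begin{equation*}
|B-B'|+|\Sigma-\Sigma'|+|\sigma-\sigma'|+\frac{|\Phi-\Phi'|}{1+|\xi|+|\bar x|+|x|}\leq\delta,
\end{equation*}
then $|v(s,x)-v'(s,x)|\leq C_*\delta(1+|x|)$ for all $x$ and a.e.\ $(s,\omega)$.
\end{prop}

\begin{proof}
For $\Lambda>0$, let $\mathcal V$ be the set of $\mathbb F$-progressively measurable fields $v$ such that $|v|\leq L$ and $v(s,\cdot)$ has Lipschitz constant at most $\ell(s):=2C_0e^{\Lambda(T-s)}$. It is complete for the norm
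\begin{equation*}
\|v\|:=\operatorname*{ess\,sup}_{(s,\omega)}\ \sup_x\ e^{-\Lambda(T-s)}\frac{|v(s,x)|}{1+|x|}.
\end{equation*}
For $v\in\mathcal V$, let $X^{t,x;v}$ solve (\ref{feedback}) on $[t,T]$ from $x$, and put $\Psi v(t,x):=\cB_t[X^{t,x;v}]$. This variable is $\mathcal F_t$-measurable, because $X^{t,x;v}$ depends on $\tW$ only through its increments after $t$. By (\ref{lip}) and Gronwall's inequality, $\Psi v$ has a progressively measurable version that is Lipschitz in $x$. A $\cG_t$-measurable initial state can be substituted for $x$.

Let $X$ be any $\mathbb G$-adapted process on $[t,T]$ with $X_t\in L^2$ and
\begin{equation*}
dX_s=(v(s,X_s)+\Delta_s)\,ds+dO_s,\qquad|\Delta|\leq2L.
\end{equation*}
We claim that
\begin{equation}\label{girsanov}
|\cB_t[X]-\Psi v(t,X_t)|^2\leq C_1\int_t^T\bigl(\E_t[\Delta_s^4]\bigr)^{1/2}ds,
\end{equation}
where $C_1$ depends on $\varepsilon_0$ but not on $\Lambda$. Let $\mathcal E$ be the stochastic exponential of $-\int_t^\cdot\Delta_s|\sigma_s|^{-2}\sigma_s\,d\tW_s$, and let $\PP':=\mathcal E_T\PP$. Under $\PP'$, the process $X$ solves (\ref{feedback}) with the same $W$ and a new Brownian motion in place of $\tW$. All coefficients are functionals of $W$. Hence $\Psi v(t,X_t)$ is obtained from $\cB_t[X]$ by replacing $\E_t$ with $\E'_t$. Let $\psi$ and $\psi_0$ be square-integrable, with $\psi_0$ measurable with respect to $\cG_t\vee\mathcal F_T$. Then $\E'_t[\psi_0]=\E_t[\psi_0]$, and so
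\begin{equation*}
|\E'_t[\psi]-\E_t[\psi]|^2\leq\E_t[|\psi-\psi_0|^2]\ \E_t\Bigl[\int_t^T\mathcal E_s^2\frac{\Delta_s^2}{|\sigma_s|^2}ds\Bigr].
\end{equation*}
Apply this to $\psi=X_r$ and to $\psi=\Phi(t,r,X_t,\E_t[X_r],X_r)$. In each case, obtain $\psi_0$ by replacing the last argument $X_r$ with $X_t$. The quantities $\E_t[|X_r-X_t|^2]$ and $\E_t[\mathcal E_s^4]$ are bounded, so (\ref{girsanov}) follows from (A2).

We use (\ref{girsanov}) three times. First, take $X=X^{t,x+z;v}-z$. Then $|\Delta_s|\leq\ell(s)|z|$, and (\ref{lip}) gives
\begin{equation*}
|\Psi v(t,x+z)-\Psi v(t,x)|\leq C_0|z|+\bigl(C_1/(2\Lambda)\bigr)^{1/2}\ell(t)|z|.
\end{equation*}
Thus $\Psi\mathcal V\subset\mathcal V$ for large $\Lambda$. Second, take $X=X^{t,x;v'}$ with $v'\in\mathcal V$. Since $\E_t[(1+|X_s|)^4]\leq C(1+|x|)^4$, we get
\begin{equation*}
\|\Psi v-\Psi v'\|\leq C(C_1/\Lambda)^{1/2}\|v-v'\|.
\end{equation*}
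Fix $\Lambda$ so large that this factor is also at most $1/2$, and let $v$ be the fixed point. Then $X^{0,x;v}$ solves (\ref{reduced}). Third, let $X$ be any solution and put $\Delta_s:=\cB_s[X]-v(s,X_s)$. Then $\|\Delta_t\|_\infty^2\leq C_1\int_t^T\|\Delta_s\|^2_\infty\,ds$ for a.e.\ $t$. Hence $\Delta=0$, which proves uniqueness.

Finally, let $\Psi'$ correspond to the second set of coefficients. By (\ref{lip}), Gronwall's inequality and Doob's inequality, $\|\Psi v-\Psi'v\|\leq C_*\delta$. The fixed points are then at distance at most $2C_*\delta$, and we enlarge $C_*$.
\end{proof}

\subsection{Stability estimates uniform in the noise}

We shall use the reverse H\"older inequality in the following form \cite[Theorem 3.1]{Kaz}. For each $K_0>0$ there are $p>1$ and $K_p\geq1$ with this property. If $M$ is a continuous martingale and $\E[\langle M\rangle_T-\langle M\rangle_\tau|\cG_\tau]\leq K_0$ for all stopping times $\tau$, then its stochastic exponential satisfies
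\begin{equation}\label{RH}
\E\bigl[(\mathcal E(M)_T/\mathcal E(M)_\tau)^p\,\big|\,\cG_\tau\bigr]\leq K_p
\end{equation}
for all $\tau$. The constants do not depend on the filtered probability space.

The next lemma is the main step. It compares two solutions of a linear flow. Its constants do not involve the upper bound of $J$.

\begin{lemm}\label{linear}
Let $\beta\geq0$ be bounded and progressively measurable. Let $w(s,r)\geq0$ be a bounded, jointly measurable family of $\cG_T$-measurable variables, and write
\begin{equation*}
(\cA V)_s:=\E_s\Bigl[\int_{(s,T]}w(s,r)V_r\,\kappa(dr)\Bigr].
\end{equation*}
Let $J,D,N,\Theta$ be continuous adapted processes with square-integrable suprema. Suppose that $J$ is positive and bounded, $\Theta$ is nondecreasing, $N_0=0$, $|N|\leq\Theta$, and
\begin{equation}\label{linear eq}
J_s=1+\int_0^s\beta_u(\cA J)_u\,du,\qquad D_s=N_s+\int_0^s\beta_u(\cA D)_u\,du.
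\end{equation}
Put $h_s:=J_T^{-1}\int_{(s,T]}w(s,r)J_r\,\kappa(dr)$ for $s<T$. Let $0=\varrho_0\leq\varrho_1\leq\cdots\leq T$ be stopping times with $\cN:=\min\{j:\varrho_j=T\}<\infty$. Suppose that there are a separable Hilbert space $\mathbb H$, a progressively measurable $\mathbb H$-valued process $a$, $\cG_T$-measurable $\mathbb H$-valued variables $\zeta_j$, and $K\geq1$ such that
\begin{equation}\label{representation}
|a_s|\leq K,\qquad|\zeta_j|\leq K,\qquad h_s=\langle a_s,\zeta_j\rangle\geq1/K\quad\text{for}\ \varrho_j\leq s<\varrho_{j+1}.
\end{equation}
Then there are conjugate exponents $p,p'\in(1,\infty)$ and a constant $K_1$, depending only on $K$, such that
\begin{equation}\label{linear est}
\E\Bigl[\sup_{s\in[0,T]}|D_s|\Bigr]\leq\E[J_T]^{1/p}\ \E\bigl[J_TK_1^{\cN}\Theta_T^{p'}\bigr]^{1/p'}.
\end{equation}
\end{lemm}

\begin{proof}
\emph{Step 1: an averaging inequality.} The process $J$ is nondecreasing and Lipschitz in time, and $\cA J\geq1/K$ on $[0,T)$. Put
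\begin{equation*}
U:=D-N,\qquad\chi_s:=J_s\frac{(\cA D)_s}{(\cA J)_s}-U_s.
\end{equation*}
Then $\E\int_0^T|\chi_s|\,ds<\infty$, and (\ref{linear eq}) gives $d(U/J)=\chi J^{-2}dJ$. Therefore, for $s\leq r$,
\begin{equation}\label{I}
I(s,r):=J_s\frac{D_r}{J_r}-U_s=\int_s^r\chi_u\frac{J_s}{J_u^2}\,dJ_u+\frac{J_s}{J_r}N_r.
\end{equation}
The first expression for $I$ shows that
\begin{equation}\label{average}
\chi_s(\cA J)_s=\E_s\Bigl[\int_{(s,T]}w(s,r)J_rI(s,r)\,\kappa(dr)\Bigr].
\end{equation}
Define $f_s:=|\chi_s|\vee\Theta_s$ for $s<T$, $f_T:=\Theta_T$, and
\begin{equation*}
\bar f_s:=\int_s^Tf_u\frac{J_s}{J_u^2}\,dJ_u+\frac{J_s}{J_T}f_T.
\end{equation*}
We have $J_s/J_r=\int_r^TJ_sJ_u^{-2}dJ_u+J_s/J_T$, and $\Theta_r\leq f_u$ for $u\geq r$. The second expression in (\ref{I}) thus gives $|I(s,r)|\leq\bar f_s$. Likewise $\Theta_s\leq\bar f_s$. Let $\Q:=(J_T/\E[J_T])\PP$. By (\ref{average}) and Bayes' formula, for every stopping time $\tau$,
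\begin{equation}\label{sub}
f_\tau\leq\frac{\E^\Q[h_\tau\bar f_\tau|\cG_\tau]}{\E^\Q[h_\tau|\cG_\tau]},
\end{equation}
where we set $h_T:=1$. Since $D_r=J_rI(0,r)$, we also have
\begin{equation}\label{start}
\E\Bigl[\sup_r|D_r|\Bigr]\leq\E[J_T]\,\E^\Q[\bar f_0].
\end{equation}

\emph{Step 2: iteration along a random clock.} Extend the space by an independent Poisson process of rate one, with arrival times $S_1<S_2<\cdots$. Let $\cG'_s:=\cG_s\vee\sigma(S_1,S_2,\dots)$, augmented. All martingales in this filtration are continuous, under $\PP$ and under $\Q$. Define
\begin{equation*}
\tau_0:=0,\qquad\tau_n:=\inf\{s:\log J_s\geq S_n\}\wedge T.
\end{equation*}
For fixed arrival times, these are $\mathbb G$-stopping times. Hence (\ref{sub}) holds at $\tau_n$ with $\cG'$ in place of $\cG$. Given $\cG_T$ and $S_1,\dots,S_n$, the probability that $\tau_{n+1}>u$ equals $J_{\tau_n}/J_u$ for $\tau_n\leq u<T$. Consequently,
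\begin{equation}\label{clock}
\bar f_{\tau_n}=\E^\Q[f_{\tau_{n+1}}|\cG_T,S_1,\dots,S_n].
\end{equation}
For $n\geq1$, put
\begin{equation*}
m^n_s:=\E^\Q[h_{\tau_n}|\cG'_s]\in[K^{-1},K^2],\qquad P_n:=\prod_{i=1}^{n-1}\frac{m^i_{\tau_{i+1}}}{m^i_{\tau_i}}.
\end{equation*}
The variable $P_n$ is $\cG'_{\tau_n}$-measurable. None of $P_n$, $h_{\tau_n}$ and $m^n_{\tau_n}$ depends on $S_{n+1},S_{n+2},\dots$. Using (\ref{sub}), then (\ref{clock}), and then conditioning on $\cG'_{\tau_{n+1}}$, we obtain
\begin{equation*}
\E^\Q[P_nf_{\tau_n}]\leq\E^\Q\Bigl[P_n\frac{h_{\tau_n}}{m^n_{\tau_n}}\bar f_{\tau_n}\Bigr]=\E^\Q\Bigl[P_n\frac{h_{\tau_n}}{m^n_{\tau_n}}f_{\tau_{n+1}}\Bigr]=\E^\Q[P_{n+1}f_{\tau_{n+1}}].
\end{equation*}
Since $J$ is bounded, $\tau_n=T$ for large $n$, and from then on $P_n$ equals a variable $P_\infty$. Given $\cG_T$, the law of $\tau_n$ has on $[0,T)$ the density
\begin{equation*}
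\frac{(\log J_u)^{n-1}}{(n-1)!}\,\frac{\dot J_u}{J_u^2}.
\end{equation*}
As $J$ and $\dot J$ are bounded, $P_n\leq K^{3n}$ and $f$ is integrable, it follows that $\E^\Q[P_nf_{\tau_n}\1_{\{\tau_n<T\}}]\to0$. Therefore
\begin{equation}\label{pasted}
\E^\Q[\bar f_0]=\E^\Q[f_{\tau_1}]\leq\E^\Q[P_\infty\Theta_T].
\end{equation}

\emph{Step 3: a moment of the pasted density.} Let $\zeta_j(s):=\E^\Q[\zeta_j|\cG'_s]$, a continuous $\mathbb H$-valued martingale bounded by $K$. On $\{\varrho_j\leq\tau_i<\varrho_{j+1}\}$ we have $m^i_s=\langle a_{\tau_i},\zeta_j(s)\rangle$ for $s\geq\tau_i$. Define
\begin{equation*}
M^j:=\int_0^\cdot\langle b^j_s,d\zeta_j(s)\rangle,\qquad b^j_s:=\sum_{i\geq1}\1_{\{\varrho_j\leq\tau_i<\varrho_{j+1}\}}\1_{(\tau_i,\tau_{i+1}]}(s)\frac{a_{\tau_i}}{m^i_s}.
\end{equation*}
Then $\mathcal E(M^j)_T$ is the product of those factors of $P_\infty$ for which $\varrho_j\leq\tau_i<\varrho_{j+1}$. Thus $P_\infty=\prod_{j<\cN}\mathcal E(M^j)_T$. Since $|b^j|\leq K^2$, every stopping time $\tau$ satisfies
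\begin{equation*}
\E^\Q[\langle M^j\rangle_T-\langle M^j\rangle_\tau|\cG'_\tau]\leq K^4\,\E^\Q[|\zeta_j-\zeta_j(\tau)|^2|\cG'_\tau]\leq K^6.
\end{equation*}
Take $p$ and $K_p$ from (\ref{RH}) with $K_0=K^6$. Let $\varsigma_j:=\min\{\tau_i:i\geq1,\ \tau_i\geq\varrho_j\}$. The martingale $M^j$ vanishes up to $\varsigma_j$ and is constant after $\varsigma_{j+1}$. Conditioning successively at $\varsigma_{n-1},\dots,\varsigma_0$ gives $\E^\Q[\prod_{j<n}\mathcal E(M^j)_T^p]\leq K_p^n$. Summing over the values of $\cN$, we find
\begin{equation*}
\E^\Q[P_\infty^p(2K_p)^{-\cN}]\leq\sum_{n\geq1}2^{-n}=1.
\end{equation*}
Now (\ref{start}), (\ref{pasted}) and H\"older's inequality yield (\ref{linear est}) with $K_1=(2K_p)^{p'/p}$.
\end{proof}

For two sets of coefficients $(B^i,\Sigma^i,\Phi^i)$ and noises $\sigma^i$, $i=0,1$, define the bounded random variables
\begin{align*}
\Delta_B&:=\int_0^T\sup_{x,\eta}|B^1-B^0|(s,x,\eta)\,ds,\\
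\Delta_\Sigma&:=\Bigl(\int_0^T\bigl(|\Sigma^1_s-\Sigma^0_s|^2+|\sigma^1_s-\sigma^0_s|^2\bigr)ds\Bigr)^{1/2},\\
\Delta_\Phi&:=\int_{[0,T]}\sup_{t,\xi,\bar x,x}\frac{|\Phi^1-\Phi^0|(t,r,\xi,\bar x,x)}{1+|\xi|+|\bar x|+|x|}\,\kappa(dr).
\end{align*}

\begin{theo}\label{uniform}
There are $q<\infty$ and $C$, depending only on $L,c,T,m$, with the following property. Let both sets of coefficients satisfy (A1)--(A4), and suppose that $|(1-\lambda)\sigma^0+\lambda\sigma^1|$ is bounded away from zero uniformly in $\lambda\in[0,1]$. Then the solutions $X^i=(X^{i,x})_{x\in\R}$ of the two perturbed flows satisfy
\begin{equation}\label{uniform est}
[X^1-X^0]_R\leq CR\bigl(\|\Delta_B\|_q+\|\Delta_\Sigma\|_q+R\|\Delta_\Phi\|_q\bigr),\qquad R\geq1.
\end{equation}
Moreover, for $x\leq x'$ and $s\in[0,T]$,
\begin{equation}\label{expand}
X^{i,x'}_s-X^{i,x}_s\geq(x'-x)/C.
\end{equation}
\end{theo}

\begin{proof}
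Mollifying $B^0$ and $B^1$ in $(x,\eta)$ preserves the assumptions and does not increase $\Delta_B$. By the last assertion of Proposition~\ref{noisy}, we may therefore suppose that they are $C^1$.

\emph{Step 1: linearization.} Interpolate all coefficients and the noise linearly, with parameter $\lambda\in[0,1]$. Assumptions (A1)--(A4) are preserved. Denote the solution by $X=X^{\lambda,x}$ and its martingale part by $O^\lambda$. By Proposition~\ref{noisy} and Gronwall's inequality, the drift of $X^{\lambda,x}$ is a locally Lipschitz function of $(\lambda,x)$ with values in the Hilbert space $L^2([0,T]\times\Omega)$. It therefore has both partial derivatives at a.e.\ $(\lambda,x)$, and is recovered from them by integration. The same follows for $X$ in $L^2(\Omega;C[0,T])$.

Fix such a point with $|x|\leq R$. Put $J:=\partial_xX$ and $D:=\partial_\lambda X$. By (\ref{feedback}), $e^{-C_*T}\leq J\leq e^{C_*T}$. The coefficients have bounded continuous first derivatives, so dominated convergence justifies differentiating (\ref{reduced}). Both $V=J$ and $V=D$ satisfy an equation of the form
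\begin{equation}\label{linearized}
dV_s=\Bigl(\alpha_sV_s+\beta_s\E_s\Bigl[\int_{(s,T]}w(s,r)V_r\,\kappa(dr)\Bigr]\Bigr)ds+dN_s.
\end{equation}
With the interpolated coefficients evaluated along the solution,
\begin{align*}
\alpha_s&=\partial_xB+\partial_\eta B\cdot\E_s\Bigl[\int_{(s,T]}\partial_\xi\Phi(s,r)\,\kappa(dr)\Bigr],\qquad\beta_s=\sum_{l=1}^m\partial_{\eta_l}B,\\
w(s,r)&=\pi_s\cdot\bigl(\partial_x\Phi(s,r)+\E_s[\partial_{\bar x}\Phi(s,r)]\bigr).
\end{align*}
Here $(s,r)$ abbreviates $(s,r,X_s,\E_s[X_r],X_r)$. The probability vector $\pi_s$ is $\partial_\eta B/\beta_s$ if $\beta_s>0$, and $(1,0,\dots,0)$ otherwise. By (A2) and (A4),
\begin{equation*}
|\alpha|\leq C,\qquad0\leq\beta\leq C,\qquad0\leq w\leq C,\qquad w(s,T)\geq c.
\end{equation*}
For $V=J$ we have $V_0=1$ and $N=0$. For $V=D$ we have $V_0=0$ and
\begin{equation*}
N_s=O^1_s-O^0_s+\int_0^s\Bigl(B^1-B^0+\partial_\eta B\cdot\E_u\Bigl[\int_{(u,T]}(\Phi^1-\Phi^0)(u,r)\,\kappa(dr)\Bigr]\Bigr)du.
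\end{equation*}

Let $\Gamma_s:=\exp\int_0^s\alpha_u\,du\in[1/C,C]$. Then $\hat J:=J/\Gamma$ and $\hat D:=D/\Gamma$ satisfy (\ref{linear eq}), with $\beta_s$, $w(s,r)$ and $N$ replaced by $\beta_s/\Gamma_s$, $w(s,r)\Gamma_r$ and $\hat N:=\int_0^\cdot\Gamma^{-1}dN$. In particular, $\hat J$ is nondecreasing. Hence $J\geq1/C$. Taking the two sets of data equal and integrating in $x$ proves (\ref{expand}).

For $r\geq u$, the variables $|X_u|$, $|\E_u[X_r]|$ and $|X_r|$ are at most $R+LT+\sup|O^\lambda|$. Integration by parts thus gives $|\hat N|\leq\Theta$, where
\begin{equation*}
\Theta_s:=C\sup_{u\leq s}|O^1_u-O^0_u|+C\int_0^s\Bigl(\sup_{x,\eta}|B^1-B^0|(u,x,\eta)+R\,\E_u\bigl[\Delta_\Phi(1+\sup|O^\lambda|)\bigr]\Bigr)du.
\end{equation*}

\emph{Step 2: verification of (\ref{representation}).} Let $\varrho_0:=0$ and
\begin{equation*}
\varrho_{j+1}:=\inf\{s\geq\varrho_j:|O^\lambda_s-O^\lambda_{\varrho_j}|\geq1\}\wedge T,\qquad z_j:=x+O^\lambda_{\varrho_j}.
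\end{equation*}
For $\varrho_j\leq s<\varrho_{j+1}$ and $r>s$, the point
\begin{equation*}
\mathsf p(s,r):=(s,\ X_s-z_j,\ \E_s[X_r]-z_j)
\end{equation*}
lies in the box $\mathcal K:=[0,T]\times[-1-LT,1+LT]^2$. In dimension three, the Sobolev space $H^2(\mathcal K)$ embeds in $C(\mathcal K)$. Evaluation at $\mathsf p\in\mathcal K$ is therefore the inner product with an element $k_{\mathsf p}\in H^2(\mathcal K)$ of norm at most $C$. In $\mathbb H:=L^2(\kappa;H^2(\mathcal K;\R^m)\oplus\R)$, define
\begin{equation}\label{vectors}
\begin{aligned}
\zeta_j&:=\Bigl(r\mapsto\frac{\Gamma_r\hat J_r}{\hat J_T}\bigl(\partial_x\Phi(\cdot,r,z_j+\cdot,z_j+\cdot,X_r),\ 1\bigr)\Bigr),\\
a_s&:=\Bigl(r\mapsto\1_{\{r>s\}}\bigl(\pi_sk_{\mathsf p(s,r)},\ \pi_s\cdot\E_s[\partial_{\bar x}\Phi(s,r)]\bigr)\Bigr).
\end{aligned}
\end{equation}
The process $a$ is progressively measurable and bounded by $C$. By (A2), (A3) and $\hat J_r\leq\hat J_T$, we also have $|\zeta_j|\leq C$. For $\varrho_j\leq s<\varrho_{j+1}$,
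\begin{equation*}
\langle a_s,\zeta_j\rangle=\hat J_T^{-1}\int_{(s,T]}w(s,r)\Gamma_r\hat J_r\,\kappa(dr)\geq w(s,T)\Gamma_T\geq c/C.
\end{equation*}
Lemma~\ref{linear} applies with $K=K(L,c,T,m)$, and gives
\begin{equation}\label{pointwise}
\E\Bigl[\sup_s|D_s|\Bigr]\leq C\,\E[J_T]^{1/p}\,\E\bigl[J_TK_1^{\cN}\Theta_T^{p'}\bigr]^{1/p'}.
\end{equation}

\emph{Step 3: integration.} Neither $\cN$ nor $\Theta$ depends on $x\in[-R,R]$. Moreover, since the drift is bounded,
\begin{equation*}
\int_{-R}^RJ_T\,dx=X^{\lambda,R}_T-X^{\lambda,-R}_T\leq2R+2LT\quad\text{a.s.}
\end{equation*}
Integrating (\ref{pointwise}) and using H\"older's inequality, we get, for a.e.\ $\lambda$,
\begin{equation*}
\int_{-R}^R\E\Bigl[\sup_s|D_s|\Bigr]dx\leq CR\,\E\bigl[K_1^{\cN}\Theta_T^{p'}\bigr]^{1/p'}\leq CR\,\E\bigl[K_1^{2\cN}\bigr]^{1/(2p')}\|\Theta_T\|_{2p'}.
\end{equation*}
For $b>0$, the process $\cosh(b(O^\lambda_s-O^\lambda_{\varrho_j}))e^{-b^2(L^2+1)(s-\varrho_j)/2}$, $s\geq\varrho_j$, is a supermartingale. Optional stopping at the successive $\varrho_j$ gives
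\begin{equation*}
\PP(\cN>n)\leq e^{b^2(L^2+1)T/2}(\cosh b)^{-n}.
\end{equation*}
Choosing $\cosh b=2K_1^2$, we obtain $\E[K_1^{2\cN}]\leq C$. Put $q:=4p'$. The BDG, Jensen and H\"older inequalities give
\begin{equation*}
\|\Theta_T\|_{2p'}\leq C\bigl(\|\Delta_B\|_q+\|\Delta_\Sigma\|_q+R\|\Delta_\Phi\|_q\bigr).
\end{equation*}
Integration over $\lambda\in[0,1]$ proves (\ref{uniform est}).
\end{proof}

\subsection{The selected solution}

We can now remove the noise.

\begin{theo}\label{main}
Suppose that (A1)--(A4) hold, with $T>0$ arbitrary. There is a family $\bX=(\bX^x)_{x\in\R}$ of equilibrium solutions of (\ref{flow}), nondecreasing and right-continuous in $x$, with the following properties. The constants $C$ and $q$ depend only on $L,c,T,m$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item For every noise $\sigma$ and $R\geq1$,
\begin{equation}\label{rate}
[X^\sigma-\bX]_R\leq CR\,\|\sigma\|_\infty.
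\end{equation}
\item There is a deterministic countable set $\mathcal D\subset\R$ such that, for $x\notin\mathcal D$, $X^{\sigma,x}\to\bX^x$ in $\mathcal S^1$ as $\|\sigma\|_\infty\to0$.
\item Let $\bX{}^0$ and $\bX{}^1$ be the families associated with two sets of coefficients satisfying (A1)--(A4). Then, with $\sigma^0=\sigma^1$ in the definition of $\Delta_\Sigma$,
\begin{equation*}
[\bX{}^1-\bX{}^0]_R\leq CR\bigl(\|\Delta_B\|_q+\|\Delta_\Sigma\|_q+R\|\Delta_\Phi\|_q\bigr),\qquad R\geq1.
\end{equation*}
\end{enumerate}
We call $\bX$ the \emph{selected solution}.
\end{theo}

\begin{proof}
Let $\sigma$ and $\sigma'$ be noises. Choose a component $j$ that neither of them uses. The segments joining $\varepsilon\mathbf e_j$ to $\sigma$ and to $\sigma'$ stay away from zero. Apply Theorem~\ref{uniform} to both segments and let $\varepsilon\downarrow0$. This gives
\begin{equation*}
[X^\sigma-X^{\sigma'}]_R\leq CR(\|\sigma\|_\infty+\|\sigma'\|_\infty).
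\end{equation*}
Hence $X^\sigma$ has a limit $\bX$ in $L^1_{\mathrm{loc}}(\R;\mathcal S^1)$, and (\ref{rate}) holds.

By (\ref{rate}), for a.e.\ $x$ the solutions with noises $2^{-n}\mathbf e_1$ and $2^{-n}\mathbf e_2$ both converge to $\bX^x$ in $\mathcal S^1$. For such $x$, (\ref{lip}) shows that $\bX^x$ solves FFBSDE$(0)$. Furthermore, $\bX^x$ is adapted both to the filtration of $(W,\tW^1)$ and to that of $(W,\tW^2)$. By independence, it is $\mathbb F$-adapted. The inequality (\ref{expand}) passes to the limit.

For every $x$, redefine $\bX^x$ as the limit from the right along the above full-measure set, and let $\bX^{x-}$ be the limit from the left. These monotone limits hold in $\mathcal S^1$, because the paths $\bX^x-\int\Sigma\,dW$ are $L$-Lipschitz. By (\ref{lip}), they are equilibrium solutions from $x$. They coincide outside the countable set $\mathcal D$ of jumps of $x\mapsto\E\int_0^T\bX^x_s\,ds$. Thus we have changed the family only for a null set of $x$, and (i) is proved.

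By monotonicity, $X^{\sigma,x}$ lies between the averages of $X^{\sigma,x'}$ over $x'\in[x-\delta,x]$ and over $x'\in[x,x+\delta]$. Hence, for $0<\delta\leq1$ and $R=|x|+1$,
\begin{equation}\label{squeeze}
\E\Bigl[\sup_s|X^{\sigma,x}_s-\bX^x_s|\Bigr]\leq\E\Bigl[\sup_s(\bX^{x+\delta}_s-\bX^{x-\delta}_s)\Bigr]+\frac1\delta[X^\sigma-\bX]_R.
\end{equation}
This proves (ii). For (iii), apply Theorem~\ref{uniform} with $\sigma^0=\sigma^1=\varepsilon\mathbf e_1$ and let $\varepsilon\downarrow0$.
\end{proof}

\begin{rem}
The order in (\ref{rate}) is attained already for $B=0$. The integration in $x$ cannot be replaced by a supremum, since $x\mapsto X^{\sigma,x}$ is continuous while $x\mapsto\bX^x$ may jump (Example~\ref{ex multiple}). In the setting of (\ref{pde}), the theorem can be applied from any initial time $s$. It shows that the probabilistic solution $\theta^\varepsilon(t,s,\cdot)$ converges in $L^1_{\mathrm{loc}}$ at the rate $\varepsilon$. This is the square root of the viscosity, as in Kuznetsov's estimate for scalar conservation laws~\cite{Kuz}.
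\end{rem}

The selected solution can also be characterized without singling out a particular perturbation. The following notion is modeled on that of Kajii and Morris~\cite{KM}. Consider sequences of coefficients, driven by $W$ and finitely many further independent Brownian motions, that satisfy (A1)--(A4) with common constants. Suppose that their distances $\Delta_B,\Delta_\Sigma,\Delta_\Phi$ to $(B,\Sigma,\Phi)$ tend to zero in probability. Call an equilibrium solution $X$ from $x$ \emph{robust} if, for every such sequence, some equilibrium solutions from $x$ of the corresponding flows converge to $X$ in $\mathcal S^1$.

\begin{coro}\label{robust}
Under (A1)--(A4), for every $x\notin\mathcal D$, $\bX^x$ is the unique robust equilibrium solution from $x$.
\end{coro}

\begin{proof}
By the uniqueness in Proposition~\ref{noisy}, adding unused components to $W$ does not change the selected solution. The distances are uniformly bounded, so they tend to zero in $L^q$. By Theorem~\ref{main}(iii) and the argument for (\ref{squeeze}), the selected solutions of the perturbed flows converge at $x$ to $\bX^x$. Thus $\bX^x$ is robust. Conversely, the flows FFBSDE$(n^{-1}\mathbf e_1)$ form an admissible sequence driven by $(W,\tW^1)$. Their solutions are unique and converge to $\bX^x$.
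\end{proof}

\section{Approximation and description of the selected solution}\label{sec approx}

\subsection{Discretized flows}

Let $\Pi=\{0=t_0<\dots<t_N=T\}$ be a partition with mesh size $\|\Pi\|$, and write $\lfloor t\rfloor:=t_{k-1}$ for $t\in[t_{k-1},t_k)$. Denote by $X^{\Pi,\sigma}$ the solution of FFBSDE$(\sigma)$ with $\Phi$ replaced by $\Phi^\Pi(t,\cdot):=\Phi(\lfloor t\rfloor,\cdot)$. It exists and is unique by Proposition~\ref{noisy}. If $F$ and $G$ do not depend on $(\xi,\bar x)$, it is the $\Pi$-equilibrium solution of the perturbed flow in the sense of \cite[Section 3]{Ham1}, and it solves a classical forward-backward SDE. A convergence rate for small $T$ was obtained there. The next result holds for all $T$ and requires no relation between the mesh size and the noise.

\begin{theo}\label{discrete}
Suppose that (A1)--(A4) hold and that, for a nondecreasing function $\rho$,
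\begin{equation*}
|\Phi(t,r,\xi,\bar x,x)-\Phi(t',r,\xi,\bar x,x)|\leq\rho(|t-t'|)(1+|\xi|+|\bar x|+|x|).
\end{equation*}
Then, for every partition $\Pi$, every noise $\sigma$ and $R\geq1$,
\begin{equation*}
[X^{\Pi,\sigma}-\bX]_R\leq CR\bigl(\|\sigma\|_\infty+R\,\rho(\|\Pi\|)\bigr).
\end{equation*}
\end{theo}

\begin{proof}
The map $\Phi^\Pi$ satisfies (A1), (A2) and (A4). In the proof of Theorem~\ref{uniform}, (A3) is used only to construct the vectors (\ref{vectors}). For the coefficient $(1-\lambda)\Phi+\lambda\Phi^\Pi$, define $\zeta_j$ using the original $\Phi$. In $a_s$, replace $k_{(s,\cdot,\cdot)}$ by $(1-\lambda)k_{(s,\cdot,\cdot)}+\lambda k_{(\lfloor s\rfloor,\cdot,\cdot)}$. Then (\ref{representation}) holds with the same constant. Thus (\ref{uniform est}) applies to the pair $\Phi,\Phi^\Pi$, for which $\Delta_\Phi\leq(1+T)\rho(\|\Pi\|)$. We conclude by (\ref{rate}).
\end{proof}

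\subsection{The motion of discontinuities}

In this subsection the coefficients are deterministic and $\Sigma=0$. Let $X^{\varepsilon,s,x}$ and $\bX^{s,x}$ be the solution with noise $\varepsilon\mathbf e_1$ and the selected solution, started from $x$ at time $s$. The map $\Psi$ preserves deterministic fields, so the feedback $v^\varepsilon$ is deterministic. It does not depend on the starting time. The path $\bX^{s,x}$ is $\mathbb F$-adapted and independent of $W$, hence deterministic. We write $\bX^{s,x\pm}$ for its one-sided limits in $x$.

By (\ref{expand}), for $s<r\leq T$ and $y\in\R$ there is a unique point $x=\gamma_s(r,y)$ such that
\begin{equation*}
\bX^{s,x-}_r\leq y\leq\bX^{s,x+}_r.
\end{equation*}
It separates the initial states that lead above $y$ from those that lead below $y$. Every discontinuity point of $x\mapsto\bX^{s,x}$ is of the form $\gamma_s(T,y)$. For a probability measure $\mu$ on $C[s,T]$ with finite first moment and mean path $\bar\mu$, put
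\begin{equation*}
\mathfrak b(s,x,\mu):=B\Bigl(s,x,\int\!\!\int_{(s,T]}\Phi(s,r,x,\bar\mu_r,\psi_r)\,\kappa(dr)\,\mu(d\psi)\Bigr).
\end{equation*}
This is the drift of a player at $(s,x)$ whose belief about the future path is $\mu$.

\begin{theo}\label{rule}
Suppose that (A1)--(A4) hold, the coefficients are deterministic and $\Sigma=0$. For every $y$, the curve $\gamma_s:=\gamma_s(T,y)$ is Lipschitz, and for a.e.\ $s$,
\begin{equation}\label{laplace}
\dot\gamma_s=\int_0^1\mathfrak b\bigl(s,\gamma_s,(1-\lambda)\delta_{\bX^{s,\gamma_s-}}+\lambda\delta_{\bX^{s,\gamma_s+}}\bigr)\,d\lambda.
\end{equation}
\end{theo}

\begin{proof}
The function $\mathfrak b(s,\cdot,\cdot)$ is Lipschitz for the $1$-Wasserstein distance. It is nondecreasing for the stochastic order on paths, as one sees from (A4) by interpolating between two ordered random paths. Let $\varepsilon\downarrow0$ along a fixed sequence.

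Let $\gamma^\varepsilon_s(r,y')$ be the random point $x$ with $X^{\varepsilon,s,x}_r=y'$. As a function of $s$, it solves pathwise the equation
\begin{equation*}
d\gamma_s=v^\varepsilon(s,\gamma_s)\,ds+\varepsilon\,d\tW^1_s,\qquad\gamma_r=y'.
\end{equation*}
By Theorem~\ref{main}(ii) and (\ref{expand}), it tends to $\gamma_s(r,y')$ in probability. Since $v^\varepsilon$ is bounded, the convergence holds in $L^1$. Let $A$ be a finite set of pairs $(r,y')$, and let $r_A$ be its smallest time. For $s<r_A$, put
\begin{equation*}
\gamma^{\varepsilon,A}_s:=\max_{(r,y')\in A}\gamma^\varepsilon_s(r,y'),\qquad\gamma^A_s:=\max_{(r,y')\in A}\gamma_s(r,y').
\end{equation*}
Solutions of the pathwise equation do not cross, so $\gamma^{\varepsilon,A}$ satisfies the same differential equation. Taking expectations, we obtain
\begin{equation}\label{mean}
\gamma^A_{s'}-\gamma^A_s=\lim_{\varepsilon\downarrow0}\int_s^{s'}\E[v^\varepsilon(u,\gamma^{\varepsilon,A}_u)]\,du,\qquad s<s'<r_A.
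\end{equation}
In particular, $\gamma^A$ is Lipschitz.

Fix $s<r_A$. For $\lambda\in(0,1)$, let $x^\varepsilon_\lambda$ be the $\lambda$-quantile of $\gamma^{\varepsilon,A}_s$, and let $\mu^\varepsilon_\lambda$ be the law of $X^{\varepsilon,s,x^\varepsilon_\lambda}$. Then $x^\varepsilon_\lambda\to\gamma^A_s$, and
\begin{equation*}
\E[v^\varepsilon(s,\gamma^{\varepsilon,A}_s)]=\int_0^1\mathfrak b(s,x^\varepsilon_\lambda,\mu^\varepsilon_\lambda)\,d\lambda.
\end{equation*}
Since $\PP(\gamma^{\varepsilon,A}_s\leq x^\varepsilon_\lambda)\geq\lambda$, the measure $\mu^\varepsilon_\lambda$ gives mass at least $\lambda$ to the closed set of paths with $\psi_r\geq y'$ for all $(r,y')\in A$. For fixed $\lambda$, these measures are relatively compact for the $1$-Wasserstein distance. Any limit point $\mu$ is carried by $L$-Lipschitz paths lying above $\psi^-:=\bX^{s,\gamma^A_s-}$. It therefore gives mass at least $\lambda$ to the paths lying above
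\begin{equation*}
\psi^A_u:=\psi^-_u\vee\max_{(r,y')\in A}(y'-L|u-r|),\qquad u\in[s,T].
\end{equation*}
Thus $\mu$ dominates $(1-\lambda)\delta_{\psi^-}+\lambda\delta_{\psi^A}$. By (\ref{mean}) and Fatou's lemma, for a.e.\ $s<r_A$,
\begin{equation}\label{one side}
\dot\gamma^A_s\geq\int_0^1\mathfrak b\bigl(s,\gamma^A_s,(1-\lambda)\delta_{\psi^-}+\lambda\delta_{\psi^A}\bigr)\,d\lambda.
\end{equation}

Now consider the countably many sets $A$ consisting of $(T,y)$ and finitely many rational pairs. Two Lipschitz functions have the same derivative a.e.\ on the set where they agree. Hence, for a.e.\ $s$, the following hold for all these $A$ with $r_A>s$: the inequality (\ref{one side}) is valid, and $\gamma^A_s=\gamma_s$ implies $\dot\gamma^A_s=\dot\gamma_s$. Fix such an $s$, and use only rational pairs with $r>s$ and $y'<\bX^{s,\gamma_s+}_r$. Then $\gamma^A_s=\gamma_s$. As $A$ exhausts these pairs, $\psi^A$ increases uniformly to $\bX^{s,\gamma_s+}$. This proves the inequality ``$\geq$'' in (\ref{laplace}). The opposite inequality follows by reflecting $(X,Y)$ to $(-X,-Y)$, which preserves the assumptions.
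\end{proof}

\begin{rem}
If $m=1$, $F=0$, $G=G(x)$ and $B=B(\eta)$, then (\ref{laplace}) is the Rankine--Hugoniot condition of a scalar conservation law. In general it is a dynamic form of the Laplacian belief in global games \cite{MS}. The use of the uniformly distributed rank of a threshold is borrowed from that theory.
\end{rem}

\subsection{Examples}

In the examples, $m=1$, $\Sigma=0$, $F=0$ and $G(t,\xi,\bar x,x)=x$. Let $y_*$ be the positive root of $y=2\tanh y$.

\begin{exam}\label{ex multiple}
Let $T=1$ and $B=2\tanh\eta$. Assumptions (A1)--(A4) hold. The deterministic equilibrium solutions are $X_s=x+2s\tanh y$, where $y=x+2\tanh y$. There are three of them for small $|x|$. The perturbed flow is symmetric under reflection, so $\bX^{-x}=-\bX^{x-}$. Together with (\ref{expand}), this gives $\bX^x_T>0$ for $x>0$. Hence the selected solution corresponds to the largest root, which exceeds $y_*$, when $x>0$, and to the smallest root when $x<0$. It jumps at $x=0$. As a family, it is neither the minimal nor the maximal one.
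\end{exam}

\begin{exam}\label{ex failure}
The monotonicity of $B$ in (A4) cannot be omitted. Let $T=2$, with $B=-\tanh\eta$ for $s<1$ and $B=2\tanh\eta$ for $s\geq1$. All the other assumptions hold, and Proposition~\ref{noisy} applies. Let $0<|x|<\tanh y_*$. The flow has the deterministic solution determined by $X_T=x+\tanh X_T$. We show that no sequence $X^{\varepsilon_n\mathbf e_1,x}$ with $\varepsilon_n\downarrow0$ converges in $\mathcal S^1$ to an equilibrium solution.

Such a limit $X$ would be independent of $W$ and hence deterministic. With $y=X_T$, we would have $X_1=x-\tanh y$ and $y=X_1+2\tanh y$. If $X_1>0$, comparison for (\ref{feedback}) and Example~\ref{ex multiple} on $[1,2]$ give $y\geq y_*$. Then $X_1\leq x-\tanh y_*<0$, a contradiction. The case $X_1<0$ is symmetric. If $X_1=0$, then $y\in\{0,\pm y_*\}$ and $x=\tanh y$, which we have excluded.
\end{exam}

\begin{exam}
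The boundedness of $B$ cannot be replaced by linear growth. Let $T=1$ and $B=\eta$. With or without noise, a solution would satisfy $\E[X_T]=x+\E[X_T]$. There is therefore none for $x\neq0$.
\end{exam}

\section{Concluding remarks and future problems}\label{sec remarks}

Theorem~\ref{main} provides a distinguished and stable solution on every time-interval, but it does not cover all the flows of \cite{Ham1}. We mention three problems.

The first is a state of higher dimension. Lemma~\ref{linear} divides by the scalar derivative $J$, and Step~3 of Theorem~\ref{uniform} integrates $J$ along the line of initial states. Exogenous factors of any dimension are already allowed through the randomness of the coefficients. For several coupled state variables, we do not know whether complementarity implies convergence.

The second is a generator that depends on the backward unknowns, or a volatility that depends on $(X_s,Y^s_s)$. The linearized flow then involves stochastic exponentials, and the boundedness in (\ref{representation}) is no longer available in general. Also, the limit has been shown to be independent of the noise only for intensities that do not depend on the solution. The example of Lions and Seeger~\cite{LS} shows that other kinds of noise can select other solutions.

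The third is the case $c=0$ in (A4). Strict complementarity keeps the weights of different players comparable, and our exponent $q$ deteriorates as $c\downarrow0$. It is open whether, for $c=0$ and random coefficients, perturbations on events of small probability can have a large effect on the selection.

\end{document}
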